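# Speed-Limited Shepherding of a Target in a Swarm: A Sharp Threshold and an Accuracy Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shepherding control, one repelling agent (the shepherd) steers a group of interacting agents (the sheep). Deng, Li, Ogura, and Wakamiya posed the problem of making one target sheep converge to the origin in a planar swarm with linear attraction, bounded repulsion, and a shepherd force equal to $\gamma_1/d$ at large distance $d$. This study asks how fast the shepherd must be. We prove that a top speed $v$ suffices for every such swarm and every collision-free initial state if and only if $v$ is at least the largest force that the shepherd exerts on one sheep. In that case, there is an open-loop input under which the shepherd stops in finite time and the whole swarm converges. For a sufficiently slow shepherd that starts clear of the swarm, the optimal asymptotic error is $\gamma_1/v-O(v)$. It is exactly $\gamma_1/v$ if, in addition, the shepherd starts far away and the swarm starts near a linearly stable resting shape.

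## I. Introduction

A single dog can move a large flock because the sheep avoid the dog while staying close to each other [1]. This mechanism, known as *shepherding*, offers a way to control swarms whose members accept no direct commands.

Several studies address the guidance of particular agents. Licitra et al. [2] regulated targets one at a time with a single herder. Pierson and Schwager [3] reduced herding by several robots to the control of a nonholonomic vehicle. Ko and Zuazua [4] showed, in a second-order model, that one driver can make one evader pass through any given point. Singh and Chakraborty [5] drove non-interacting evaders with inverse-square repulsion onto locally stable circles, which shrink as the herder revolves faster. Closest to this study, Deng et al. [6] asked for the convergence of one target inside a cohesive swarm. They gave a collision-free condition and a feedback law, and they left the global performance of that law open.

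The law in [6], however, obeys no speed limit. The same is true of the controls of Dorsz and Glass [7], who proved exact controllability of the related point-vortex system by one vortex. The influence of speed has been examined by simulation [8], and Chen and Kolokolnikov [9] analyzed a similar swarm chased by a predator with a fixed pursuit rule. These works do not determine what the best strategy can achieve at a given top speed.

This study addresses that question for the model of [6]. First, we show that the maximum shepherd force $f_y^{\max}$, introduced in [6] for the collision analysis, is precisely the least top speed that permits exact guidance of every swarm from every collision-free state. Second, we show that a slow shepherd starting clear of the swarm has optimal error $\gamma_1/v-O(v)$. The leading term is independent of the number of sheep and of their interaction.

Section II gives the model and the problem. Section III proves the speed condition. Section IV designs a feedback controller for an arbitrary top speed, and Section V shows that its accuracy is asymptotically optimal at low speed. Section VI evaluates the bounds for the parameters of [6].

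## II. Problem statement

We identify the plane with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. On $\mathbb C^N$, we use the corresponding real inner product and the norm $\|\cdot\|$. Following [6], $N\ge2$ sheep $x_1,\dots,x_N$ and a shepherd $y$ obey

$$\dot x_j=\sum_{k\ne j}\bigl(-m_a(x_j-x_k)+\phi_b(x_j-x_k)\bigr)+f(x_j-y),\qquad \dot y=u, \tag{1}$$

where $f(0)=0$ and

$$\phi_b(x)=\min\Bigl\{M_b,\frac{m_b}{|x|}\Bigr\}\frac{x}{|x|},\qquad f(x)=h(|x|)\frac{x}{|x|},\qquad h(d)=\frac{\gamma_1}{d}\min\Bigl\{1,\exp\Bigl(\frac1{\ell_y}-\frac1d\Bigr)\Bigr\}.$$

All parameters are positive, and we put $\ell_b=m_b/M_b$. The map $f$ is globally Lipschitz, and $d\,h(d)$ is nondecreasing. The function $h$ attains its maximum $f_y^{\max}$ only at $d_0=\min\{1,\ell_y\}$. For $\ell_y\le1$, this maximum is the constant $\gamma_1/\ell_y$ used in [6].

The sheep always start at distinct points. Given $v>0$, an input is *admissible* if it is measurable and $|u(t)|\le v$.

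**Problem 1.** Given a target $T$ and an initial state, decide whether some admissible input achieves $x_T(t)\to0$. More generally, find the optimal error

$$A(v)=\inf_{u\text{ admissible}}\ \limsup_{t\to\infty}|x_T(t)|.$$

We describe the state by the centroid $c$, the shape $\xi$, and the offset $z$:

$$c=\frac1N\sum_jx_j,\qquad \xi_j=x_j-c,\qquad z=c-y=re,\qquad r=|z|,\quad e=\exp(\mathrm i\theta).$$

Let $\delta_{jk}=|x_j-x_k|$ and

$$E=\sum_{j<k}W(\delta_{jk}),\qquad W(d)=\frac{m_ad^2}{2}-\int_0^d\min\{M_b,m_b/\tau\}\,d\tau .$$

Then (1) gives

$$\dot c=\frac1N\sum_jf(z+\xi_j),\qquad \dot\xi=-\nabla E(\xi)+p,\qquad p_j=f(z+\xi_j)-\dot c. \tag{2}$$

Two lengths are used throughout:

$$\rho=\frac{\gamma_1}{v},\qquad R=\max\Bigl\{\frac{M_b+f_y^{\max}}{m_a},\ \max_j|\xi_j(0)|\Bigr\}.$$

The following preliminary lemma confines the shape to a compact set.

**Lemma 1.** *Under every admissible input, the solution is global and collision-free, and $|\xi_j(t)|\le R$. There is $\delta_0>0$ such that the set*

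$$K=\Bigl\{\xi:\ \sum_j\xi_j=0,\ \ |\xi_j|\le R,\ \ |\xi_j-\xi_k|\ge\delta_0\ \ (j\ne k)\Bigr\}$$

*is forward invariant and contains $\xi(t)$ for $t\ge\delta_0/M_b$.*

*Proof.* We have $|\dot\xi_j+Nm_a\xi_j|\le(N-1)M_b+2f_y^{\max}<Nm_aR$, which gives the bound on $|\xi_j|$. The map $\phi_b$ is the sum of the monotone map $M_bx/|x|$ and a globally Lipschitz map. Hence, for a constant $L>0$, we have $\dot\delta_{jk}\ge2M_b-L\delta_{jk}$ whenever $\delta_{jk}\le\ell_b$. With $\delta_0=\min\{\ell_b,M_b/L\}$, it follows that $\dot\delta_{jk}\ge M_b$ whenever $\delta_{jk}\le\delta_0$. This proves the remaining claims. ∎

If $r>R$, then $\operatorname{Re}\,(r+w)^{-1}\ge(r+R)^{-1}$ for $|w|\le R$. Since $f(x)=|x|h(|x|)/\bar x$, we obtain

$$\langle\dot c,e\rangle\ge\frac{(r-R)\,h(r-R)}{r+R}>0\qquad(r>R). \tag{3}$$

We also note that $\dot r=\langle\dot c-u,e\rangle$ and $r\dot\theta=\langle\dot c-u,\mathrm ie\rangle$. In particular, $r$ grows at most linearly, so $\int^\infty dt/r=\infty$.

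## III. Speed Condition for Exact Guidance

The first main result identifies the top speed that is sufficient for all swarms.

**Theorem 2.** *Fix $N\ge2$, $\gamma_1$, $\ell_y$, and a target $T$.*

*(a) Let $v\ge f_y^{\max}$. For all $m_a,m_b,M_b$ and every collision-free initial state, there is an admissible input that vanishes after a finite time, makes every $x_j(t)$ converge, and achieves $x_T(t)\to0$.*

*(b) Let $0<v<f_y^{\max}$. For all $m_b,M_b$ and all sufficiently large $m_a$, we have $A(v)>0$ on a nonempty open set of initial states.*

The proof of (a) has two parts. A topological argument shows that the shepherd can stop at a place from which the swarm never escapes, but it gives no control over where the target ends up. We therefore also find a reachable state that can be moved by any rigid motion, and we use this freedom to cancel the final error in advance.

Until the proof of the theorem, assume $v\ge f_y^{\max}$. Let $\mathcal X$ be the set of states $q=(x_1,\dots,x_N,y)$ with $\xi\in K$. We write $q\leadsto q'$ if an admissible input steers $q$ to $q'$ in finite time.

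The equality $|\dot c|=f_y^{\max}$ would force all vectors $x_j-y$ to have length $d_0$ and the same direction, which is impossible on $\mathcal X$. Since $K$ is compact and $f$ vanishes at infinity,

$$F:=\sup_{\mathcal X}|\dot c|<f_y^{\max}\le v.$$

Consequently, on $\mathcal X$,

$$u=\dot c-w\ \text{ is admissible and gives }\ \dot z=w,\qquad\text{whenever }|w|\le v-F. \tag{4}$$

The first part uses Ważewski's retract method [10].

**Proposition 3.** *From every state in $\mathcal X$, some admissible input vanishes after a finite time and makes every $x_j(t)$ converge.*

*Proof.* Let $D$ be the closed disc of radius $2R$ about $0$, and let $\tau=(2R+|z(0)|)/(v-F)$. For $z_1\in D$, apply (4) with $w=(z_1-z(0))/\tau$ on $[0,\tau]$, and put $u=0$ afterwards. Then $z(\tau)=z_1$, and the trajectory depends continuously on $z_1$.

Suppose that, for every $z_1\in D$, we have $r=2R$ at some time $t(z_1)\ge\tau$. After time $\tau$, (3) gives $\dot r>0$ whenever $r>R$. Thus $t(z_1)$ is unique and continuous in $z_1$, and it equals $\tau$ on $\partial D$. The map $z_1\mapsto z(t(z_1))$ is then a retraction of $D$ onto $\partial D$, which is impossible.

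Hence, for some $z_1$, we have $r<2R$ for all $t\ge\tau$. Because $y$ is constant for these times, $(x_1,\dots,x_N)$ stays in a compact set of collision-free configurations. There it follows the negative gradient of the $C^1$ function

$$H=E-\sum_j\int_0^{|x_j-y|}h(\sigma)\,d\sigma .$$

The Pfaffian closure of the real field is an o-minimal structure that contains $\exp$ and the antiderivatives of its continuous functions of one variable [11]. Thus $H$ is definable in it. By Kurdyka's theorem [12], gradient trajectories of a $C^1$ function that is definable in an o-minimal structure on a bounded open set have finite length. The trajectory therefore converges. ∎

For the second part, let $\mathcal U$ be the open set of states with $r>\ell_y+\max_j|\xi_j|$ and $\delta_{jk}\notin\{0,\ell_b\}$ for all $j\ne k$. On $\mathcal U$, system (1) is analytic and $f(x_j-y)=\gamma_1a_j$, where $a_j=(\bar x_j-\bar y)^{-1}$.

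**Lemma 4.** *Every state in $\mathcal X$ can be steered into $\mathcal U$. Every neighborhood of a state $q\in\mathcal U$ contains a nonempty open set of states reachable from $q$, and a nonempty open set of states from which $q$ is reachable.*

*Proof.* By (4), we can first achieve $r>R+\ell_y$. Suppose that $\delta_{jk}=\ell_b$ at this state. Compare the solution $x^u$ for a constant input $u$ with the solution $x^0$ for the zero input. Gronwall's inequality gives $x^u-x^0=O(t^2)$. Substituting this into the locally Lipschitz system (1) yields

$$x_l^u(t)-x_l^0(t)=\tfrac12\gamma_1a_l^2\,\bar u\,t^2+O(t^3),\qquad l=1,\dots,N.$$

We have $a_j^2\ne a_k^2$, because $x_j\ne x_k$ and $y$ is not their midpoint. Choose $u$ so that $(a_j^2-a_k^2)\bar u$ is a positive multiple of $x_j-x_k$. The two values of $\delta_{jk}(t)$ then differ for small $t>0$, so one of them is not $\ell_b$. For small $t$, the strict conditions already obtained persist. Repeating this step for each pair, we reach $\mathcal U$.

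Write $y=y_1+\mathrm iy_2$. On $\mathcal U$, the Lie algebra generated by the vector fields of the constant admissible inputs contains the drift, $\partial_{y_1}$, and $\partial_{y_2}$. Differentiating the drift with respect to $y$ shows that it also contains

$$(a_1^{n+1},\dots,a_N^{n+1},0)\quad\text{and}\quad \mathrm i\,(a_1^{n+1},\dots,a_N^{n+1},0),\qquad n=1,\dots,N.$$

The $a_j$ are distinct and nonzero. By the Vandermonde determinant, the Lie algebra has full rank. Krener's theorem [13] states that, under this rank condition, the states reachable from $q$ within any neighborhood of $q$ have nonempty interior. Applying it to the system and to its time reversal finishes the proof. ∎

Let $G$ be the group of orientation-preserving rigid motions of the plane, acting on all agents at once. By symmetry, $q\leadsto q'$ implies $gq\leadsto gq'$ for $g\in G$. The next proof adapts standard arguments on invariant control sets [14] and on semigroups of rigid motions [15].

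**Proposition 5.** *For every $q_0\in\mathcal X$, there is $q_*\in\mathcal X$ such that $q_0\leadsto gq_*$ for all $g\in G$.*

*Proof.* Call a subset of $\mathcal X$ *invariant* if it is nonempty, closed, preserved by $G$, and forward invariant under all admissible inputs. For $q\in\mathcal X$, let $\mathcal S(q)$ be the closure of $\{gq':g\in G,\ q\leadsto q'\}$. This set is invariant by continuous dependence on initial states.

By (4), every invariant set meets the compact set $\{q\in\mathcal X:c=y=0\}$. Thus every chain of invariant sets has a nonempty intersection. Zorn's lemma gives a minimal invariant set $\mathcal S\subset\mathcal S(q_0)$, and minimality gives $\mathcal S(q)=\mathcal S$ for all $q\in\mathcal S$.

By Lemma 4, $\mathcal S$ contains a nonempty open subset $O$ of $\mathcal U$. Fix $q_*\in O$. By the same lemma, there are nonempty open sets $O^\pm\subset O$ such that $q_*$ is reachable from every point of $O^-$, and every point of $O^+$ is reachable from $q_*$.

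If $q\in\mathcal S\cup\{q_0\}$, then $\mathcal S(q)\supset O^-$. Hence some state reachable from $q$ has a rigid image in $O^-$, and therefore

$$q\leadsto gq_*\quad\text{for some }g\in G. \tag{5}$$

Now consider the semigroup $\Sigma=\{g\in G:q_*\leadsto gq_*\}$. Take $q\in O^+$ and $g$ as in (5). For $g'$ near the identity, $g'q\in O^+$, so $q_*\leadsto g'q\leadsto g'gq_*$. Thus $\Sigma$ has nonempty interior.

This interior contains a rotation $g_1$ of some finite order $n\ge2$, since such rotations, with arbitrary centers, are dense in $G$. Then $g_1^{n-1}\operatorname{int}\Sigma\subset\Sigma$ is a neighborhood of the identity. As $G$ is connected, $\Sigma=G$. Combining this with (5) for $q=q_0$ proves the claim. ∎

*Proof of Theorem 2.* (a) By Lemma 1, we may wait until the state is some $q_0\in\mathcal X$. Take $q_*$ from Proposition 5. Proposition 3 gives an input from $q_*$ under which all sheep converge. Let $x_\infty$ be the limit of the target. Steer $q_0$ to the translate of $q_*$ by $-x_\infty$, and then apply that input. The target now converges to $0$.

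(b) Take $m_a$ so large that $R=(M_b+f_y^{\max})/m_a$ satisfies

$$R<\frac{vd_0}{2f_y^{\max}},\qquad (d_0-R)\,h(d_0-R)>v(d_0+R).$$

This is possible because $h(d_0)>v$. Consider initial states with $\max_j|\xi_j(0)|<R$ and $r(0)>d_0$. By (3), $\dot r>0$ near $r=d_0$, so $r\ge d_0$ at all times. Then (3) gives $r\langle\dot c,e\rangle\ge vd_0$. Since $r|\dot\theta|\le2f_y^{\max}$,

$$r\,\frac{d}{dt}\langle c,e\rangle\ge vd_0-2f_y^{\max}|c|.$$

If $\limsup|c|<vd_0/(2f_y^{\max})$, then $\int^\infty dt/r=\infty$ would force $\langle c,e\rangle\to\infty$, a contradiction. Hence $A(v)\ge vd_0/(2f_y^{\max})-R>0$. ∎

*Remark 1.* Part (a) is an existence result. Its input depends on the exact initial state, and no robustness is claimed.

## IV. Control Design

We next construct an explicit feedback controller that works at any top speed.

**Theorem 6.** *Let $v>0$ and $r(0)>R$. For every $\eta>0$, controller (9) below, with a sufficiently large operating distance $r_0$, is admissible and achieves $\limsup_{t\to\infty}|x_T|\le\rho+4\eta$. In particular, $A(v)\le\gamma_1/v$.*

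From here on, constants, including those in $O(\cdot)$, may depend on the model parameters, $N$, and $R$, but not on $v$ or the input. For $r\ge R+\ell_y$, we have $f(x_j-y)=\gamma_1/(\bar z+\bar\xi_j)$. The identity

$$\frac1{z+\xi_j}=\frac1z-\frac{\xi_j}{z^2}+\frac{\xi_j^2}{z^2(z+\xi_j)}$$

and $\sum_j\xi_j=0$ then give

$$\dot c=\frac{\gamma_1e}{r}(1+\varepsilon),\qquad|\varepsilon|\le\frac{R^2}{r(r-R)},\qquad p_j=-\frac{\gamma_1e^2\bar\xi_j}{r^2}+O(r^{-3}). \tag{6}$$

Introduce a new time by $ds=\gamma_1\,dt/r$, so that $s\to\infty$ as $t\to\infty$. A prime denotes $d/ds$, and differential relations hold almost everywhere. Put $\lambda=r'/r$ and $\omega=\omega_1+\mathrm i\omega_2=u\bar e/v$. Then

$$c'=(1+\varepsilon)e,\qquad \lambda+\mathrm i\theta'=\frac{1+\varepsilon}{r}-\frac{\omega}{\rho},\qquad|\omega|\le1. \tag{7}$$

For large $r$, the centroid therefore moves nearly like a Dubins vehicle [16] with turning radius $\rho$. Retreating slows the swarm, but it slows the change of heading by the same factor.

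The target also moves inside the swarm. The next lemma bounds this motion without any assumption on the equilibria of $E$.

**Lemma 7.** *There are constants $r_1\ge R+\ell_y$ and $C_1>0$ with the following property. If $r\ge r_1$ at all large times, then there is a locally Lipschitz function $Z$ such that, for large $s$,*

$$\|\xi'\|^2+\frac{Z^2}{C_1}+Z'\le C_1(r^{-2}+\lambda^2). \tag{8}$$

*If also $r^{-2}+\lambda^2\le B^2$ for some $B>0$ and all large $s$, then $\limsup|Z|\le C_1B$.*

*Proof.* The function $E$ is continuous and subanalytic, and it is $C^1$ near $K$. The Łojasiewicz inequality for such functions [17] gives $|E-E(a)|^{\vartheta}\le C\|\nabla E\|$ near each critical point $a\in K$, for some $\vartheta\in(0,1)$. Cover the critical points in $K$ by finitely many such neighborhoods. On the rest of $K$, $\|\nabla E\|$ has a positive lower bound. We obtain a finite nonempty set $\mathcal E\subset\mathbb R$ and a constant $C_0$ with

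$$\operatorname{dist}(E,\mathcal E)\le C_0\|\nabla E\|\quad\text{on }K.$$

Choose $P>0$ so that distinct points of $\mathcal E$ are more than $4C_0P$ apart. By (6), we can choose $r_1$ so that $\|p\|\le P$ for $r\ge r_1$. Whenever $\operatorname{dist}(E,\mathcal E)\ge2C_0P$, we have

$$\dot E\le-\|\nabla E\|(\|\nabla E\|-P)\le-2P^2 .$$

Thus $E$ can leave each of the disjoint intervals of radius $2C_0P$ about $\mathcal E$ only downwards, and it cannot return. Being bounded, $E$ eventually stays in one of them, with center $E_*$. From then on, $|E-E_*|\le C_0\|\nabla E\|$.

Put $Z=2r(E-E_*)/\gamma_1$. Multiplying $\|\dot\xi+\nabla E\|^2=\|p\|^2$ by $r^2/\gamma_1^2$ gives

$$\|\xi'\|^2+\frac{r^2}{\gamma_1^2}\|\nabla E\|^2+Z'-\lambda Z=O(r^{-2}).$$

The second term is at least $Z^2/(4C_0^2)$, and $\lambda Z\le Z^2/(8C_0^2)+2C_0^2\lambda^2$. This proves (8).

Under the additional assumption, $Z'\le C_1B^2-Z^2/C_1$, so $\limsup Z\le C_1B$. A value $Z<-C_1B$ at a large time would force $Z\to-\infty$ at a finite $s$, which is impossible. ∎

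The controller is defined as follows. First apply $u=-ve$, which gives $\dot r\ge v$ by (3), until $r$ reaches a large value $r_0$. Then divide the motion into laps, in each of which $\theta$ increases by $2\pi$. Put

$$\sigma_0=\rho+\eta,\qquad m=x_T+\mathrm i\sigma_0e .$$

The point $m$ is the center of the target's nominal turning circle. Let $m_n$ be its value at the start of lap $n$, and let $w_n$ be the point of the disc $\{|w|\le\eta\}$ nearest to $m_n$. During lap $n$, apply

$$u=\dot c-\frac{\mathrm i\gamma_1e}{\sigma},\qquad \sigma=\sigma_0-\frac{\langle w_n,e\rangle}{\pi}. \tag{9}$$

By (2), this input is computed from the positions of the agents.

*Proof of Theorem 6.* Under (9), we have $\dot z=\mathrm i\gamma_1e/\sigma$. Hence $r\equiv r_0$, $\lambda=0$, and $\theta'=1/\sigma$. Each lap has $s$-length $2\pi\sigma_0$. For large $r_0$, the input is admissible because

$$|u|\le\frac{\gamma_1}{r_0-R}+\frac{\gamma_1}{\rho+\eta/2}\le v .$$

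By (7),

$$m'=-\frac1\pi\langle w_n,e\rangle\,e\,\theta'+\varepsilon e+\xi_T'. \tag{10}$$

Lemma 7 with $B=1/r_0$ shows that, over every sufficiently late lap,

$$\int\|\xi'\|^2\,ds\le\frac{2\pi\sigma_0C_1}{r_0^2}+\frac{4C_1}{r_0}.$$

By (6) and the Cauchy–Schwarz inequality, we can choose $r_0$ so that $\int(|\varepsilon|+|\xi_T'|)\,ds\le\eta/2$ over every late lap.

The first term of (10) integrates to $-w_n$ over lap $n$. Therefore

$$|m_{n+1}|\le\max\{|m_n|-\eta,0\}+\eta/2$$

for large $n$, and eventually $|m_n|\le\eta/2$. Within a late lap, (10) then gives $|m|\le\eta/2+2\eta+\eta/2$. Hence $|x_T|\le\sigma_0+3\eta=\rho+4\eta$. ∎

## V. Accuracy Limit

A shepherd might try to beat the bound $\rho$ by rotating or deforming the swarm so that the target stays on the inside of each turn. This section limits the possible gain.

We call $\xi^*$ a *linearly stable resting shape* if $\sum_j\xi_j^*=0$, no distance between two of its sheep is $0$ or $\ell_b$, $\nabla E(\xi^*)=0$, and the Hessian of $E$ at $\xi^*$ is positive definite on

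$$\Pi=\Bigl\{n\in\mathbb C^N:\ \sum_jn_j=0,\ \ \langle n,\mathrm i\xi^*\rangle=0\Bigr\}.$$

**Theorem 8.** *Suppose that*

$$r(0)\ge R+\ell_y,\qquad \rho>\max\{6R,\ 2R+\ell_y\}. \tag{11}$$

*(a) Every admissible input gives $\limsup_{t\to\infty}|c(t)|\ge\rho$. Consequently, $\rho-R\le A(v)\le\rho$.*

*(b) There are constants $\rho_0$ and $C$ such that $A(v)\ge\rho-C/\rho$ whenever $\rho\ge\rho_0$. Thus $A(v)=\gamma_1/v-O(v)$ as $v\to0$.*

*(c) For every linearly stable resting shape $\xi^*$, there are $\delta_*,L_*>0$ such that*

$$A(v)=\frac{\gamma_1}{v}$$

*whenever $\|\xi(0)-\xi^*\|\le\delta_*$, $r(0)\ge L_*$, and $\rho\ge L_*$.*

We assume (11) for the rest of the section. By (3), $\dot r\ge\gamma_1/(r+R)-v$ when $r\ge R+\ell_y$. This bound is positive for $r<\rho-R$, so

$$r(t)\ge\min\{r(0),\rho-R\},\qquad\liminf_{t\to\infty}r(t)\ge\rho-R>\tfrac56\rho. \tag{12}$$

All three parts rest on a function that is bounded, but tends to increase, while the point under consideration stays within distance $\rho$ of the origin.

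**Proposition 9.** *Let $x=c+\zeta$, where $\zeta=0$ or $\zeta=\xi_T$. Define*

$$V=\langle x,e\rangle-\frac{\rho^2}{r},\qquad\beta=\frac{\langle x,\mathrm ie\rangle}{\rho},\qquad\kappa=\frac\rho r,\qquad\Lambda=1-\beta^2+\kappa^2+\omega_1^2.$$

*At all large times at which $|x|\le\rho$, we have $\Lambda\le4$ and*

$$V'\ge\frac\Lambda8+\langle\zeta',e\rangle,\qquad r^{-2}+\lambda^2\le\frac{4\Lambda}{\rho^2}. \tag{13}$$

*Proof.* By (11) and (12), eventually $\kappa\le6/5$ and $R/r\le1/5$. Thus $\Lambda\le4$, and (6) gives $|\varepsilon|\le5\kappa^2/144\le1/20$. From (7),

$$V'-\langle\zeta',e\rangle=(1+\kappa^2)(1+\operatorname{Re}\varepsilon)+\beta\kappa\operatorname{Im}\varepsilon-\beta\omega_2-\kappa\omega_1 .$$

The terms containing $\varepsilon$ have total size at most $(1+\kappa+\kappa^2)|\varepsilon|\le\kappa^2/6$. Moreover,

$$\beta\omega_2\le\tfrac12(\beta^2+1-\omega_1^2),\qquad\kappa\omega_1\le\tfrac23\kappa^2+\tfrac38\omega_1^2 .$$

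Therefore

$$V'-\langle\zeta',e\rangle\ge\tfrac12(1-\beta^2)+\tfrac16\kappa^2+\tfrac18\omega_1^2\ge\Lambda/8.$$

The second inequality in (13) follows from $\rho\lambda=\kappa(1+\operatorname{Re}\varepsilon)-\omega_1$. ∎

*Proof of Theorem 8.* The upper bounds follow from Theorem 6.

(a) Suppose that eventually $|c|\le a<\rho$, and take $\zeta=0$. Then $V$ is bounded, while $V'\ge(1-a^2/\rho^2)/8>0$ for large $s$. This is a contradiction. The bound on $A(v)$ follows from $|x_T-c|\le R$.

(b) Let $\rho\ge6r_1/5$, and suppose that eventually $|x_T|\le a<\rho$. Take $\zeta=\xi_T$. For a fixed large $s_0$, let $\mu$ be the upper limit, as $S\to\infty$, of the average of $\Lambda$ over $[s_0,S]$. Then $0<1-a^2/\rho^2\le\mu\le4$.

The function $V$ is bounded, and so is $Z$ by Lemma 7 and (13). Averaging (13) and (8) and using the Cauchy–Schwarz inequality, we obtain

$$\frac\mu8\le\limsup_{S\to\infty}\Bigl(\frac1{S-s_0}\int_{s_0}^S\|\xi'\|^2ds\Bigr)^{1/2}\le\frac{2\sqrt{C_1\mu}}{\rho}.$$

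Hence $\mu\le256C_1/\rho^2$, and $a\ge a^2/\rho\ge\rho-256C_1/\rho$.

(c) Here the constants may also depend on $\xi^*$. Since $|\xi_j^*|<M_b/m_a$, we have $R=(M_b+f_y^{\max})/m_a$ for small $\delta_*$.

We first show that the swarm moves almost rigidly. Near the rotations of $\xi^*$, write $\xi=\exp(\mathrm i\varphi)(\xi^*+n)$ with $n\in\Pi$. Equation (2) becomes

$$\dot n+\mathrm i\dot\varphi\,(\xi^*+n)=-\nabla E(\xi^*+n)+\exp(-\mathrm i\varphi)\,p. \tag{14}$$

Taking the inner product with $n$, we find $b,\delta>0$ such that

$$\frac{d}{dt}\|n\|\le-2b\|n\|+\frac{C}{r^2}\qquad\text{while }\|n\|\le\delta .$$

By (12), $r\ge L_*-R$ at all times. For small $\delta_*$ and large $L_*$, the bound $\|n\|\le\delta$ therefore persists. Also, (11) implies $v<f_y^{\max}$, so $|\dot r|/r\le2f_y^{\max}/r\le b/2$. It follows that $\frac{d}{dt}(r^2\|n\|)\le-br^2\|n\|+C$. Hence $\|n\|=O(r^{-2})$ at all large times.

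Next take the inner product of (14) with $\mathrm i\xi^*$. Rotation invariance of $E$ gives

$$\langle\nabla E(\xi^*+n),\mathrm i\xi^*\rangle=-\langle\nabla E(\xi^*+n),\mathrm in\rangle=O(\|n\|^2).$$

Together with (6), this yields

$$\varphi'=\frac1r\operatorname{Im}(\alpha_2e^2)+O(r^{-2}),\qquad\alpha_2=-\frac{\exp(-2\mathrm i\varphi)}{\|\xi^*\|^2}\sum_j\bigl(\overline{\xi_j^*}\bigr)^2 .$$

Put $\chi=\exp(\mathrm i\varphi)\xi_T^*$. A product of a second and a first harmonic in $\theta$ contains only first and third harmonics. Therefore

$$\langle\chi',e\rangle=\varphi'\langle\mathrm i\chi,e\rangle=\frac1r\operatorname{Re}(\alpha_1e+\alpha_3e^3)+O(r^{-2}), \tag{15}$$

where $\alpha_1,\alpha_3$ are smooth periodic functions of $\varphi$. In particular, $\alpha_1',\alpha_3'=O(r^{-1})$.

Now suppose that eventually $|x_T|\le a<\rho$, and take $\zeta=\xi_T$ in Proposition 9. We show that the term $\langle\xi_T',e\rangle$ in (13) is almost the derivative of a bounded function.

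The point $\hat x=c+\chi$ satisfies $\hat x=x_T+O(r^{-2})$ and $\hat x'=e+O(r^{-1})$. Write $x_T=\rho(\beta_1+\mathrm i\beta)e$, so that $\beta_1^2\le1-\beta^2$. Then

$$\Bigl|e^2+\frac{x_T^2}{\rho^2}\Bigr|=|1-\beta^2+\beta_1^2+2\mathrm i\beta_1\beta|\le4\sqrt\Lambda .$$

Since $r^{-1}\le\sqrt\Lambda/\rho$, it follows that $-\hat x^2/\rho^2=e^2+O(\sqrt\Lambda)$. Define the bounded function

$$Q=\langle\xi_T-\chi,e\rangle+\frac1r\operatorname{Re}\Bigl(\alpha_1\hat x-\frac{\alpha_3\hat x^3}{3\rho^2}\Bigr).$$

As $\theta'$ is bounded, the derivative of its first term is $\langle\xi_T',e\rangle-\langle\chi',e\rangle+O(r^{-2})$. The derivative of its second term is

$$\frac1r\operatorname{Re}(\alpha_1e+\alpha_3e^3)+O\Bigl(\frac1r\Bigl(\rho|\lambda|+\frac\rho r+\sqrt\Lambda\Bigr)\Bigr).$$

By (13), each of $\rho|\lambda|$ and $\rho/r$ is $O(\sqrt\Lambda)$. Using (15), we conclude that $Q'=\langle\xi_T',e\rangle+O(\Lambda/\rho)$. For large $L_*$, inequality (13) now gives

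$$(V-Q)'\ge\frac{\Lambda}{16}\ge\frac{1-a^2/\rho^2}{16}>0$$

for all large $s$. This contradicts the boundedness of $V-Q$, so $A(v)\ge\rho$. ∎

*Remark 2.* Parts (a) and (b) make no assumption on the resting shapes. We have not proved that a linearly stable resting shape, as required in (c), exists for every $N$. Section VI gives one for $N=3$.

## VI. Numerical Example

We substitute the parameters of [6] into the theorems; no simulation is involved. They are $m_a=10$, $m_b=5$, $M_b=10$, $\ell_y=0.5$, and $\gamma_1=1$, so $f_y^{\max}=2$. By Theorem 2, the top speed $v=2$ permits exact guidance for every $N$ and every collision-free initial state.

Suppose next that the sheep start within distance $1.2$ of their centroid, and that the shepherd starts at least $1.7$ from the centroid. Then $R=1.2$, and (11) holds for $v<1/7.2$. At these speeds, no input makes the target converge to the origin. For example, $v=0.05$ gives $18.8\le A(v)\le20$ for every $N$.

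For $N=3$, consider the equilateral triangle with side $d=1/\sqrt2\ne\ell_b$. It satisfies $W'(d)=0$ and $W''(d)>0$. Since a nondegenerate triangle is infinitesimally rigid, it is a linearly stable resting shape. Near this shape, a sufficiently slow and distant shepherd has optimal error exactly $1/v$.

## VII. Conclusion and Future works

We studied how a speed limit affects the guidance of one target in the swarm model of [6]. Exact guidance is possible for all swarms and all collision-free initial states precisely when $v\ge f_y^{\max}$. A slow shepherd starting clear of the swarm has optimal error $\gamma_1/v-O(v)$, and an explicit feedback controller guarantees an error bound arbitrarily close to $\gamma_1/v$. The optimal error equals $\gamma_1/v$ for a sufficiently slow and distant shepherd when the swarm starts near a linearly stable resting shape.

Three questions remain. The first is the exact critical speed of a given swarm. The second is whether exact guidance at bounded speed can be made robust by feedback. The third is whether a degenerate resting shape allows a slow shepherd to do strictly better than $\gamma_1/v$.
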